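# A Short Proof of the Covariance Bound for Sparsified Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pourkamali-Anaraki and Becker bounded the spectral-norm error of a covariance estimator that sees only $m$ of the $p$ entries of each data sample. We give a shorter and more elementary proof. Conditioning on one retained coordinate reduces the matrix variance to the variance of a scalar sum, and gives a two-term bound that is smaller than their four-term bound. The tail estimate is also proved in full, with the Golden–Thompson inequality as the only cited ingredient. The original argument drops a factor of two when it quotes the matrix Bernstein inequality. We prove the corrected statement, and show that the factor is unnecessary when their explicit variance bound is used.

## I. Introduction

Principal component analysis starts from the covariance matrix of a data set, which is costly to form when the data are large, distributed or streaming. Pourkamali-Anaraki and Becker [1] reduce this cost by applying a fast orthogonal transform and then keeping a few random entries of each sample. Their main result, [1, Thm. 6], states that a reweighted covariance matrix of the sparse samples is unbiased and satisfies a Bernstein-type tail bound.

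Their proof has three parts. It computes moments of the sampling matrix by counting ordered samples. It then splits each error term into three matrices, squares the sum, and treats the nine resulting products. Finally, it invokes the matrix Bernstein inequality [2], whose standard proof rests on Lieb's concavity theorem.

This paper replaces all three parts. Given that coordinate $j$ of a sample is kept, the other retained coordinates form a uniform sample of $m-1$ out of $p-1$. Row $j$ of that sample's estimator, applied to a fixed vector, is then a multiple of an ordinary survey estimate of a sum. This observation gives both the mean and the variance. For the tail, the scalar inequality $e^s\ge1+s$ lets Golden–Thompson do the work of Lieb's theorem.

Section II discusses earlier work, Section III collects the elementary facts we need, and Section IV states and proves the theorem. The concentration inequality is proved in Appendix A.

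### A. Setup

The data $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb R^{p\times n}$ are arbitrary and fixed. If they have been randomly preconditioned, we condition on the preconditioner. The target is $\mathbf C=\frac1n\sum_i\mathbf x_i\mathbf x_i^T$.

Let $2\le m\le p$. Independently for each $i$, we form $\mathbf w_i$ by keeping a uniformly random set of $m$ entries of $\mathbf x_i$ and setting the others to zero. The estimator below is exact if $m=p$ or $\mathbf X=\mathbf 0$, so we exclude these cases.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $\operatorname{diag}(\mathbf A)$ for the diagonal part of $\mathbf A$. Put

$$
\alpha=\frac pm,\qquad \beta=\frac{p-1}{m-1},\qquad K=\max_i\|\mathbf x_i\|^2,\qquad M=\max_{j,i}X_{j,i}^2 .
$$

Then $1<\alpha<\beta$ and $K\le pM$. In the notation of [1],

$$
K=\|\mathbf X\|_{\text{max-col}}^2,\qquad M=\|\mathbf X\|_{\max}^2,\qquad \operatorname{tr}\mathbf C=\frac{\|\mathbf X\|_F^2}{n},\qquad \beta-1=\frac{p-m}{m-1}.
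$$

### B. Contributions

Theorem 2 gives everything that the proof of [1, Thm. 6] establishes, under the same hypotheses. It also improves the variance bound: two of the four terms disappear, and the other two shrink.

One constant needs care. The failure probability printed in [1] is

$$
p\exp\left(\frac{-t^2/2}{\sigma^2+Lt/3}\right),
$$

where $\sigma^2$ is the matrix variance, for which an explicit bound $V$ is given. The prefactor comes from [1, Thm. A3], which quotes the bound of [2] on the largest eigenvalue as a bound on the spectral norm. That quotation is false as stated: for a single random sign, with dimension one and $t=1$, it reads $1\le e^{-3/8}$. The two-sided inequality has prefactor $2p$, so this is what the argument in [1] yields.

We prove the bound with $2p$ and the exact $\sigma^2$. We also prove it with the printed prefactor $p$ and the explicit bound $V$, which the original argument does not give. We obtain the prefactor $p$ together with the exact $\sigma^2$ only under the trace condition in Remark 1. Outside that case, this combination is proved neither in [1] nor here.

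## II. Related Work

### A. Comparison with other covariance analyses

The estimator divides each observed product by the probability of observing it, a device due to Horvitz and Thompson [3]. Our Lemma 1 is a crude form of the classical variance formula for sampling without replacement.

Lounici [4] and Pavez and Ortega [5] study such estimators for random data with missing entries. For fixed data, Azizyan, Krishnamurthy and Singh [6] treat projections onto uniformly random subspaces, and Chen et al. [7] treat weighted sampling with replacement. These models differ from the present one, and we know of no other proof of [1, Thm. 6].

### B. Comparison with other proofs of matrix concentration

Ahlswede and Winter [8] introduced Golden–Thompson into matrix concentration. Their method gives the sum of the norms of the variances, whereas we need the norm of the sum. Oliveira [9] obtained the latter for Rademacher and Gaussian series by replacing the summands one at a time inside the exponential, and we borrow this scheme. His replacement step uses the fact that each summand commutes with its variance. His result for general bounded summands [10] has larger constants than those needed here.

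Tropp [2] obtained the usual Bernstein constants through Lieb's theorem. Minsker [11] replaced the dimension by a ratio of trace to norm. Martinez-Taboada and Ramdas [12] sharpened his constant by using the hyperbolic cosine, again with Lieb's theorem.

The statement of our Theorem A1 is essentially that of [12], and the last part of its proof follows [11], [12]. The simplification is the replacement step (10), which needs neither commutativity nor Lieb's theorem. We have not seen this step elsewhere.

## III. Preliminaries

We need one fact about sampling.

**Lemma 1.** *Let $\delta_1,\dots,\delta_N$ be the indicators of a uniformly random subset of $\{1,\dots,N\}$ of size $r\ge1$, and let $q=N/r$. For real $c_1,\dots,c_N$, the sum $q\sum_k\delta_kc_k$ has mean $\sum_kc_k$ and variance at most $2(q-1)\sum_kc_k^2$.*

*Proof.* Each $q\delta_k$ has mean $1$ and variance $q-1$. The sum of these variables is constant, so each row of their covariance matrix sums to zero. By symmetry, the off-diagonal entries are equal. The absolute values in each row therefore sum to $2(q-1)$, and this bounds every eigenvalue. ∎

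We also use two classical inequalities for real symmetric matrices $\mathbf A$ and $\mathbf B$:

$$
\operatorname{tr}\big[e^{\mathbf A}(\mathbf I+\mathbf B)\big]\ \le\ \operatorname{tr}e^{\mathbf A+\mathbf B}\ \le\ \operatorname{tr}\big[e^{\mathbf A}e^{\mathbf B}\big]. \tag{1}
$$

The right one is the Golden–Thompson inequality [13], [14]. The left one is a case of Klein's inequality. To check it, work in an orthonormal basis in which $\mathbf A$ is diagonal. The spectral theorem and Jensen's inequality give

$$
(e^{\mathbf A+\mathbf B})_{jj}\ge e^{A_{jj}+B_{jj}}\ge e^{A_{jj}}(1+B_{jj}),
$$

and we sum over $j$.

## IV. The Covariance Estimator

The estimator of [1] is obtained from $\frac{\alpha\beta}{n}\sum_i\mathbf w_i\mathbf w_i^T$ by subtracting $\frac{p-m}{p-1}=1-\frac1\beta$ times its diagonal. Equivalently,

$$
\widehat{\mathbf C}_n=\frac1n\sum_{i=1}^n\mathbf Y_i,\qquad 
\mathbf Y_i=\alpha\beta\,\mathbf w_i\mathbf w_i^T-\alpha(\beta-1)\operatorname{diag}(\mathbf w_i\mathbf w_i^T). \tag{2}
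$$

Let $\boldsymbol\Sigma=\mathbb E[(\widehat{\mathbf C}_n-\mathbf C)^2]$ and $\sigma^2=\|\boldsymbol\Sigma\|$. Some diagonal entry of $\widehat{\mathbf C}_n$ is nonconstant, so $\sigma^2>0$.

Let $\rho$ be any number such that $\|\mathbf w_i\|^2\le\rho\|\mathbf x_i\|^2$ for all $i$ and all outcomes of the sampling, for example $\rho=1$. The two constants of [1, Thm. 6] are

$$
L=\frac1n\Big\{(\alpha\beta\rho+1)K+\alpha(\beta-1)M\Big\}
$$

and

$$
\begin{aligned}
V=\frac1n\Big\{&(\alpha\beta\rho-1)K\|\mathbf C\|+\alpha\beta(\beta-1)\rho K\|\operatorname{diag}(\mathbf C)\|\\
&+2\alpha\beta(\beta-1)M\operatorname{tr}\mathbf C+\frac{\alpha(\beta-1)^2}{n}\max_j\sum_{i=1}^nX_{j,i}^4\Big\}.
\end{aligned}
$$

**Theorem 2.** *We have $\mathbb E\widehat{\mathbf C}_n=\mathbf C$ and*

$$
\sigma^2\ \le\ \frac1n\Big\{(\alpha-1)K\|\mathbf C\|+2\alpha(\beta-1)M\operatorname{tr}\mathbf C\Big\}\ \le\ V. \tag{3}
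$$

*For all $t\ge0$,*

$$
\mathbb P\big\{\|\widehat{\mathbf C}_n-\mathbf C\|\ge t\big\}\le 2p\exp\left(\frac{-t^2/2}{\sigma^2+Lt/3}\right) \tag{4}
$$

*and*

$$
\mathbb P\big\{\|\widehat{\mathbf C}_n-\mathbf C\|\ge t\big\}\le p\exp\left(\frac{-t^2/2}{V+Lt/3}\right). \tag{5}
$$

*Proof.* **Mean and variance.** Consider one sample and drop the index $i$. Let $\delta_j$ indicate that its entry $x_j$ is kept, and fix a unit vector $\mathbf a$. By (2),

$$
(\mathbf Y\mathbf a)_j=\alpha\delta_jx_jT_j,\qquad T_j=x_ja_j+\beta\sum_{k\ne j}\delta_kx_ka_k .
$$

The event $\delta_j=1$ has probability $1/\alpha$. Given this event, Lemma 1 applies with $N=p-1$ and $r=m-1$. It shows that $T_j$ has conditional mean $\mathbf x^T\mathbf a$ and conditional variance at most $2(\beta-1)\sum_kx_k^2a_k^2\le2(\beta-1)M$. Hence

$$
\mathbb E(\mathbf Y\mathbf a)_j=x_j\,\mathbf x^T\mathbf a,\qquad 
\mathbb E\big[(\mathbf Y\mathbf a)_j^2\big]\le\alpha x_j^2\big\{(\mathbf x^T\mathbf a)^2+2(\beta-1)M\big\}. \tag{6}
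$$

The first relation says that $\mathbb E\mathbf Y=\mathbf x\mathbf x^T$, so the estimator is unbiased. Since $\mathbf Y$ is symmetric, the two relations together give

$$
\begin{aligned}
\mathbf a^T\,\mathbb E\big[(\mathbf Y-\mathbf x\mathbf x^T)^2\big]\,\mathbf a
&=\sum_j\operatorname{Var}(\mathbf Y\mathbf a)_j\\
&\le\|\mathbf x\|^2\big\{(\alpha-1)(\mathbf x^T\mathbf a)^2+2\alpha(\beta-1)M\big\}.
\end{aligned}\tag{7}
$$

The matrices $\mathbf Z_i=(\mathbf Y_i-\mathbf x_i\mathbf x_i^T)/n$ are independent and centered, and their sum is $\widehat{\mathbf C}_n-\mathbf C$. Thus $\boldsymbol\Sigma=\sum_i\mathbb E\mathbf Z_i^2$. Summing (7) over the samples and dividing by $n^2$ proves the first inequality in (3), because

$$
\sum_i\|\mathbf x_i\|^2(\mathbf x_i^T\mathbf a)^2\le nK\|\mathbf C\|,\qquad \sum_i\|\mathbf x_i\|^2=n\operatorname{tr}\mathbf C .
$$

Next, $\mathbb E\|\mathbf w_i\|^2=\|\mathbf x_i\|^2/\alpha$ forces $\alpha\rho\ge1$, so $\alpha\beta\rho\ge\beta\ge\alpha$. The two terms in (3) are therefore at most the first and third terms of $V$. The other terms of $V$ are nonnegative, and (3) follows.

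**Tail bound.** The triangle inequality in (2) gives $\|\mathbf Z_i\|\le L$. Since $\operatorname{tr}\boldsymbol\Sigma\le p\sigma^2$, Theorem A1 with $v=\sigma^2$ gives (4). This recovers everything proved in [1, Thm. 6].

**The prefactor $p$.** Since $p\ge2$, Theorem A1 with $v=V$ gives (5) once we know that $2\operatorname{tr}\boldsymbol\Sigma\le pV$. For a single sample, $Y_{jj}=\alpha\delta_jx_j^2$ and $Y_{jk}=\alpha\beta\delta_j\delta_kx_jx_k$ for $j\ne k$. Each entry is thus $x_jx_k$ times an indicator divided by its mean, and has variance at most $(\alpha\beta-1)x_j^2x_k^2$. Summing over entries and samples gives

$$
n\operatorname{tr}\boldsymbol\Sigma\le\frac{\alpha\beta-1}{n}\sum_i\|\mathbf x_i\|^4\le(\beta^2-1)K\operatorname{tr}\mathbf C .
$$

In the first three terms of $V$, use $\alpha\rho\ge1$, $pM\ge K$ and $p\|\mathbf C\|\ge p\|\operatorname{diag}(\mathbf C)\|\ge\operatorname{tr}\mathbf C$. Since $2\alpha\beta\ge1+\beta$, we obtain

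$$
npV\ge(\beta-1)(1+\beta+2\alpha\beta)K\operatorname{tr}\mathbf C\ge2(\beta^2-1)K\operatorname{tr}\mathbf C\ge 2n\operatorname{tr}\boldsymbol\Sigma. \qquad∎
$$

**Remark 1.** By Theorem A1, inequality (5) remains true with $V$ replaced by any $v\ge\max\{\sigma^2,\,2\operatorname{tr}\boldsymbol\Sigma/p\}$. In particular, it holds with the exact $\sigma^2$ whenever $\operatorname{tr}\boldsymbol\Sigma\le p\sigma^2/2$.

**Remark 2.** To see what (3) gains, suppose that the columns have unit norm and $M\le\ell/p$. The preconditioner of [1] achieves this with high probability for $\ell=\mathcal O(\log np)$. Then

$$
\frac{p-m}{nm}\,\|\mathbf C\|\ \le\ \sigma^2\ \le\ \frac{p-m}{nm}\left(\|\mathbf C\|+\frac{2\ell}{m-1}\right). \tag{8}
$$

The upper bound is (3). The lower bound follows from the computation in (6) and (7), with the conditional variance bounded below by zero. Ignoring logarithms, the term of order $p^2/(nm^3)$ in [1] is replaced by one of order $p/(nm^2)$.

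## V. Conclusions

The covariance guarantee for sparsified data follows from one conditioning step, a scalar variance bound and the trace inequalities (1). The proof needs no counting of samples, no expansion into matrix cross terms, and no concavity theorem. It also shows that the variance can be bounded without the parameter $\rho$, which is needed only to bound the individual summands.

## Appendix A. An Exponential Concentration Inequality

**Theorem A1.** *Let $\mathbf Z_1,\dots,\mathbf Z_n$ be independent real symmetric random matrices of the same size, with $\mathbb E\mathbf Z_i=\mathbf 0$ and $\|\mathbf Z_i\|\le L$. Put $\mathbf S=\sum_i\mathbf Z_i$ and $\boldsymbol\Sigma=\sum_i\mathbb E\mathbf Z_i^2$. If $v>0$ and $v\ge\|\boldsymbol\Sigma\|$, then for all $t\ge0$,*

$$
\mathbb P\{\|\mathbf S\|\ge t\}\le2\max\Big\{1,\frac{\operatorname{tr}\boldsymbol\Sigma}{v}\Big\}\,e^{-u},\qquad u=\frac{t^2/2}{v+Lt/3}. \tag{9}
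$$

*Proof.* We may assume $e^u\ge2$, since otherwise the right side exceeds one. Put

$$
\theta=\frac{t}{v+Lt/3},\qquad g=\frac{\theta^2/2}{1-\theta L/3},
$$

so that $\theta L<3$, $\theta t=2u$ and $gv=u$. Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$, the exponential series gives $e^{\theta s}\le1+\theta s+gs^2$ for $|s|\le L$. Applying this to the eigenvalues of $\mathbf Z_i$ and taking expectations yields $\mathbb Ee^{\theta\mathbf Z_i}\preceq\mathbf I+g\,\mathbb E\mathbf Z_i^2$.

For a fixed symmetric $\mathbf A$, the two halves of (1) and the positivity of $e^{\mathbf A}$ now give

$$
\mathbb E\operatorname{tr}e^{\mathbf A+\theta\mathbf Z_i}
\le\operatorname{tr}\big[e^{\mathbf A}\,\mathbb Ee^{\theta\mathbf Z_i}\big]
\le\operatorname{tr}\big[e^{\mathbf A}(\mathbf I+g\,\mathbb E\mathbf Z_i^2)\big]
\le\operatorname{tr}e^{\mathbf A+g\,\mathbb E\mathbf Z_i^2}. \tag{10}
$$

Apply (10) for $i=n,\dots,1$, conditionally on $\mathbf Z_1,\dots,\mathbf Z_{i-1}$, with $\mathbf A=\theta\sum_{k<i}\mathbf Z_k+g\sum_{k>i}\mathbb E\mathbf Z_k^2$. The result is $\mathbb E\operatorname{tr}e^{\theta\mathbf S}\le\operatorname{tr}e^{g\boldsymbol\Sigma}$. The same argument applies to $-\mathbf S$.

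The function $\cosh s-1$ is nonnegative and increases with $|s|$, so Markov's inequality gives

$$
(\cosh 2u-1)\,\mathbb P\{\|\mathbf S\|\ge t\}
\le\mathbb E\operatorname{tr}\big[\cosh(\theta\mathbf S)-\mathbf I\big]
\le\operatorname{tr}\big[e^{g\boldsymbol\Sigma}-\mathbf I\big]
\le\frac{\operatorname{tr}\boldsymbol\Sigma}{v}(e^u-1).
$$

The last step uses the convexity bound $e^{g\lambda}-1\le\frac\lambda v(e^{gv}-1)$ for each eigenvalue $\lambda\in[0,v]$ of $\boldsymbol\Sigma$. Finally, $e^u\ge2$ implies

$$
2(\cosh 2u-1)\ge e^{2u}-2\ge e^u(e^u-1),
$$

and (9) follows. ∎
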